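# Variational Learning of Hyperlink Random Effects: Collapse, Quantization, and Bias Cancellation in Sparse Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergraph models with continuous hyperlink random effects are fitted by maximizing a Jaakkola–Jordan lower bound on the marginal likelihood. We determine what the global maximizers of this bound recover from a sparse hypergraph. We consider $n$ nodes, at least $n^{1+c}$ hyperlinks with expected size of order $k=n^{o(1)}$, a fixed latent dimension, bounded and well-spread node parameters, and random effects with a light-tailed density.

For Gaussian and Gaussian-mixture priors, recovery has a sharp threshold at $k=\kappa^\star\log n$. Below it the fitted covariance degenerates, even when the model is correctly specified. For an unrestricted prior with bounded logits, which idealizes a score-based prior, the maximized bound asymptotically equals an entropy-penalized hard-clustering likelihood. If the true density is bounded and compactly supported, the resulting node representations are consistent if and only if $k\to\infty$. Their error is then $o(1/k)$, whereas the error of the fixed-effects estimator has exact order $1/k$. The learned prior becomes a quantizer, and its quantization error cancels the first-order incidental-parameter bias.

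## 1 Introduction

A hyperlink usually involves a very small fraction of the nodes. A recipe uses a few of the available ingredients, and a patient record lists a few of the available codes. Li, Wu, Xu and Zhu (2026) model such data with node embeddings, degree parameters, and one latent random effect per hyperlink. Their two best-performing methods, HRL-GM and HRL-Score, learn a Gaussian-mixture and a score-based distribution for these effects. The aim is to improve on fixed effects (Wu et al., 2024), which estimate a free vector for every hyperlink.

The recovery theorem of Li et al. does not cover these two methods. It concerns the exact marginal likelihood, a finite-dimensional prior, and bounded intercepts, under which hyperlink sizes are proportional to $n$. Both methods instead maximize the quadratic lower bound of Jaakkola and Jordan (2000). This leaves three questions open. When does that objective recover the representation? What distribution does a flexible prior learn? Does the result improve on fixed effects?

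Sparsity matters for all three. The log-likelihood of a hyperlink of size $k$ has curvature of order $k$ in its random effect. The quadratic bound has curvature $n^{1-o(1)}$, because every absent node contributes to it. The bound therefore charges about $\frac12\log n$ per hyperlink for each direction in which the prior is smooth. A Gaussian prior must pay this charge or give up the direction. An unrestricted prior can avoid the charge by becoming discrete, and the spacing it selects turns out to remove the leading bias of fixed effects.

### 1.1 Related work

**Latent embeddings for hypergraphs.** Wu et al. (2024) prove consistency and asymptotic normality for fixed effects when hyperlink sizes grow at least logarithmically. Cui and Xu (2026a,b) study marginal likelihood in high-dimensional latent variable models and identifiability under flexible latent distributions. Our subject is the variational objective.

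**Variational estimation.** The Jaakkola–Jordan bound is standard in binary factor models (Tipping, 1999; Gollini and Murphy, 2014), and it coincides with mean-field Pólya–Gamma inference (Durante and Rigon, 2019). Cho et al. (2021) give a consistency result for dense item responses. Variational objectives are known to prune factors in Gaussian matrix factorization (Nakajima et al., 2013). A related mismatch of scales slows data-augmentation samplers on rare events (Johndrow et al., 2019).

**Incidental parameters.** Estimating a nuisance vector from each of many short records typically causes a bias inversely proportional to record length (Neyman and Scott, 1948). Remedies include explicit corrections and suitable priors (Hahn and Newey, 2004; Arellano and Bonhomme, 2009). Classification likelihoods are generally inconsistent (Bryant and Williamson, 1978), and the grouped estimators of Bonhomme et al. (2022) generally retain a first-order bias. In our model this bias vanishes when the number of groups is unrestricted and their entropy is penalized with coefficient one.

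**Quantization and two-part codes.** We use Zador's theorem in the form proved by Gray et al. (2002). Our argument that the quantization error is isotropic follows an idea used for lattices by Zamir and Feder (1996). The closest precedent for the cancellation is minimum message length, which encodes parameters at the precision of their Fisher information (Wallace and Freeman, 1987). Dowe and Wallace (1997) applied it to the Gaussian Neyman–Scott example. Here the quantizer is learned from data, and there are order $n$ parameters of interest.

### 1.2 Contribution and organization of the paper

We establish three results for global maximizers in the sparse regime of Assumption 1.

1. Gaussian-mixture priors have a sharp recovery threshold at $k=\kappa^\star\log n$, with a formula for $\kappa^\star$ (Theorem 1).
2. With bounded logits, optimizing over all priors is asymptotically equivalent to entropy-penalized hard clustering (Theorem 2).
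3. If the true density is also bounded and compactly supported, this estimator is inconsistent for bounded $k$. When $k\to\infty$ its error is $o(1/k)$, while the fixed-effects error has exact order $1/k$ (Theorems 3 and 4).

Section 2 defines the model and the objective. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 The Variational Objective for Sparse Hypergraphs

Let $v_1,\dots,v_m\in\{0,1\}^n$ be the incidence vectors of the hyperlinks, forming the rows of $V$. Put
$$L=\log(n/k),\qquad A(t)=\log(1+e^{t-L}),\qquad \ell_v(x)=v^\top x-\sum_{i=1}^nA(x_i).$$
Up to a term free of $x$, $\ell_v(x)$ is the log-likelihood of independent inclusions with logits $x_i-L$. Node $i$ has embedding $z_i\in\mathbb R^d$ and degree parameter $a_i-L$. A random effect $g$ produces the centered logits $x(g)=a+Zg$.

The data are generated by independent effects $f_j\sim P^\star$, with logits $x^\star(f_j)=a^\star+Z^\star f_j$. The expected hyperlink size is then of order $k$.

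**Assumption 1.** The constants $d$, $K$, $c_0>0$, $R\ge B$ and the law $P^\star$ are fixed as $n\to\infty$.

1. $1\le k\le n^{o(1)}$ and $m\ge n^{1+c_0}$.
2. $|z_i^\star|,|a_i^\star|\le B$. The empirical law of $(z_i^\star,a_i^\star)$ converges weakly to a law $\nu$ whose support contains a ball of $\mathbb R^{d+1}$.
3. $P^\star$ has a density, and $\mathbb Ee^{t|f|}<\infty$ for every $t$.

**The objective.** Let $\psi(s)=\log\{2\cosh(\sqrt s/2)\}$. The Jaakkola–Jordan bound replaces this concave function by a tangent. At logit $y$ it loses
$$\Delta(y,\xi)=\psi(\xi^2)+\psi'(\xi^2)(y^2-\xi^2)-\psi(y^2).$$
For a variational law $q$ of $g$, set $\Gamma(q)=\sum_i\min_\xi\mathbb E_q\Delta(x_i(g)-L,\xi)$. With the local parameters optimized, the objective is
$$\mathcal F(Z,a,P)=\frac1m\sum_{j=1}^mF_j(P),\qquad F_j(P)=\sup_q\big\{\mathbb E_q\ell_{v_j}(x(g))-\mathrm{KL}(q\|P)-\Gamma(q)\big\}.$$
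Unless it is called exact, a *maximizer* is any point within $1/n$ of the supremum.

**Representation error.** Write $\|x\|_{p,n}=(n^{-1}\sum_i|x_i|^p)^{1/p}$. For a matrix, apply this to its Euclidean row norms. The latent space is determined only up to affine maps, so we use
$$\mathrm{Err}_Z=\inf_{G\in\mathbb R^{d\times d},\ \mu\in\mathbb R^d}\big\|[\,ZG-Z^\star,\ a+Z\mu-a^\star\,]\big\|_{1,n}.$$
We write w.h.p. for "with probability tending to one."

## 3 Recovery under Different Random Effect Choices

**Gaussian mixture random effects.** Let $P=\sum_{l=1}^K\pi_l\mathcal N(\mu_l,\Sigma)$, with $|z_i|,|a_i|,|\mu_l|\le R$ and $0\preceq\Sigma\preceq I_d$. As in HRL-GM, each component has its own local parameters, so hyperlink $j$ contributes
$$\log\sum_l\pi_l\exp F_j\big(\mathcal N(\mu_l,\Sigma)\big)$$
to $\mathcal F$. Li et al. also tie the variational covariances across components; our proof covers that version without change.

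The matrix $W=Z\Sigma^{1/2}$ carries the continuous heterogeneity. For $K=1$ it is the embedding matrix normalized to unit prior covariance. Let $\hat x_j$ be the variational mean of the logits in the most probable component for hyperlink $j$, and put
$$\mathrm{Err}_\Theta=\frac1m\sum_j\min\{1,\|\hat x_j-x^\star(f_j)\|_{1,n}\}.$$

The threshold depends on the cost of describing the truth with $r$ continuous dimensions. With $\rho(s,t)=e^t-e^s-e^s(t-s)$, define
$$D_r=\inf\ \mathbb E\int\rho\big(a+z^\top f,\ \mathsf a(z,a)+\mathsf z(z,a)^\top g(f)\big)\,d\nu(z,a).$$
The infimum is over measurable maps with $|\mathsf z|,|\mathsf a|\le R$ and $g(f)\in\bigcup_{l\le K}(\mu_l+\mathcal V)$, where $|\mu_l|\le R$ and $\mathcal V$ is a subspace of dimension at most $r$. We have $D_d=0$, and we show that $D_r>0$ for $r<d$. Set
$$\kappa^\star=\max_{0\le r<d}\frac{d-r}{2D_r},\qquad \kappa_0=\min_{1\le r\le d}\frac r{2(D_0-D_r)}.$$

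**Theorem 1 (Sharp threshold).** *Suppose Assumption 1 holds and fix $\epsilon\in(0,1)$. There is $c>0$ such that maximizers of the Gaussian-mixture objective satisfy the following.*

*(a) If $k\ge(1+\epsilon)\kappa^\star\log n$, then $\mathrm{Err}_\Theta\to0$ and $\mathrm{Err}_Z\to0$ in probability.*

*(b) If $k\le(1-\epsilon)\kappa^\star\log n$, then w.h.p. $\mathrm{Err}_\Theta\ge c$ and $\lambda_{\min}(W^\top W/n)\le n^{-c}$.*

*(c) If $K=1$ and $k\le(1-\epsilon)\kappa_0\log n$, then w.h.p. every exact maximizer has $W=0$.*

For example, take the correctly specified model $d=K=1$, $P^\star=\mathcal N(0,1)$, with $R\ge B+B^2/2$. Then $D_0=\frac12\int z^2e^{a+z^2/2}d\nu$ and $\kappa_0=\kappa^\star$, so the transition occurs at
$$\mathbb E\sum_{i\in\text{hyperlink}}(z_i^\star)^2=\log n .$$
Above this level the embeddings are recovered. Below it they are all estimated as zero, however many hyperlinks are observed. The information is still present in the data: $\log\{\mathbb Ev_iv_{i'}/(\mathbb Ev_i\,\mathbb Ev_{i'})\}=z_i^\star z_{i'}^\star+o(1)$ for $i\ne i'$.

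**Score-based random effects.** Call $g$ *admissible* if $\|a+Zg\|_\infty\le R$. We idealize HRL-Score by allowing every prior on the admissible set, and every $(Z,a)$ for which that set is nonempty. Any weakly dense family of such priors gives the same supremum, because $\mathcal F$ is lower semicontinuous in $P$.

For $\iota\in\{0,1\}$ define
$$\mathcal G^\iota(Z,a)=\sup_{g_1,\dots,g_m\text{ admissible}}\Big\{\frac1m\sum_j\ell_{v_j}(x(g_j))-\iota\,H(g_1,\dots,g_m)\Big\},$$
where $H$ is the Shannon entropy of the empirical law of the $g_j$. Thus $\mathcal G^0$ is the fixed-effects criterion, and $\mathcal G^1$ is a hard-clustering likelihood with an unrestricted number of clusters.

**Theorem 2 (Reduction to hard clustering).** *Let $1\le k\le\sqrt n$, with $n$ large enough depending on $R$. For any hypergraph, put $\Lambda=k+\sqrt{n/m}\,\|V\|_{\rm op}$. For every $(Z,a)$,*
$$0\le\sup_P\mathcal F(Z,a,P)-\mathcal G^1(Z,a)\le C_{d,R}\,\Lambda\,n^{-1/4}\log^2n .$$

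Under Assumption 1, $\Lambda=n^{o(1)}$ w.h.p. The remaining results need one more condition.

**Assumption 2.** The density of $P^\star$ is bounded and has compact support $\mathcal S$, and $R\ge B(2+\max_{\mathcal S}|f|)$.

**Theorem 3 (Recovery and bias cancellation).** *Suppose Assumptions 1 and 2 hold, and let $(Z,a,P)$ maximize $\mathcal F$ over unrestricted admissible priors.*

*(a) If $k\to\infty$, then $\mathrm{Err}_Z=o_{\mathbb P}(1/k)$.*

*(b) If $k$ is bounded, then w.h.p. $\mathrm{Err}_Z\ge c$ for some $c>0$.*

*(c) For each $\epsilon>0$, w.h.p. the fitted law of the logits puts mass at least $1-\epsilon$ on at most $(Ck)^{d/\epsilon}$ sets of $\|\cdot\|_{2,n}$-diameter at most $\sqrt d\,n^{-1/4}$.*

Part (c) says that the fitted prior displays sharply defined hyperlink types even though the true effects have a density.

**Fixed effects.** The next result shows that the improvement in part (a) is strict.

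**Theorem 4 (Fixed-effects bias).** *Suppose Assumptions 1 and 2 hold and $k\to\infty$. There are $c,C>0$ such that w.h.p. every maximizer of $\mathcal G^0$ satisfies $c/k\le\mathrm{Err}_Z\le C/k$.*

The proofs of Theorems 3 and 4 share one expansion. Let $\mathcal I$ be the Fisher information that a hyperlink carries about its effect. Let $e$ be the difference between the assigned effect and the linearized maximum likelihood estimate. Apart from a cross term, the leading bias is
$$\tfrac12\,\mathbb E\operatorname{tr}\{M(ee^\top-\mathcal I^{-1})\},$$
where $M$ depends on the direction in which the node parameters are perturbed. Fixed effects make $e$ negligible, so the second term remains. An optimal entropy-penalized quantizer gives $e$ local covariance $\mathcal I^{-1}$, so the two terms cancel.

## 4 Conclusion

In sparse hypergraphs, the prior family decides how the variational estimator absorbs the looseness of the quadratic bound. Gaussian priors lose dimensions below a logarithmic hyperlink size. Unrestricted priors become quantizers, which improves on fixed effects but creates clusters that need not exist in the population.

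Our results concern global maximizers. They do not describe EM trajectories, which may stop at other local maxima, or the effects of finite networks and particle sets. We have not determined the order of the error beyond $o(1/k)$, and we make no claim of optimality among all estimators.

## References

Arellano, M. and Bonhomme, S. (2009). Robust priors in nonlinear panel data models. *Econometrica* 77.

Bonhomme, S., Lamadon, T. and Manresa, E. (2022). Discretizing unobserved heterogeneity. *Econometrica* 90.

Bryant, P. and Williamson, J. (1978). Asymptotic behaviour of classification maximum likelihood estimates. *Biometrika* 65.

Cho, A., Wang, C., Zhang, X. and Xu, G. (2021). Gaussian variational estimation for multidimensional item response theory. *Br. J. Math. Stat. Psychol.* 74.

Cui, C. and Xu, G. (2026a). Marginal maximum likelihood estimation and asymptotic theory for latent variable models in high dimensions. arXiv:2609.16653.

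Cui, C. and Xu, G. (2026b). Identifiability of latent variable models with flexible latent distributions. arXiv:2611.23052.

Dowe, D. and Wallace, C. (1997). Resolving the Neyman–Scott problem by minimum message length. *Computing Science and Statistics* 28.

Durante, D. and Rigon, T. (2019). Conditionally conjugate mean-field variational Bayes for logistic models. *Statist. Sci.* 34.

Gollini, I. and Murphy, T. B. (2014). Mixture of latent trait analyzers for model-based clustering of categorical data. *Stat. Comput.* 24.

Gray, R., Linder, T. and Li, J. (2002). A Lagrangian formulation of Zador's entropy-constrained quantization theorem. *IEEE Trans. Inform. Theory* 48.

Hahn, J. and Newey, W. (2004). Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica* 72.

Jaakkola, T. and Jordan, M. (2000). Bayesian parameter estimation via variational methods. *Stat. Comput.* 10.

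Johndrow, J., Smith, A., Pillai, N. and Dunson, D. (2019). MCMC for imbalanced categorical data. *J. Amer. Statist. Assoc.* 114.

Li, Z., Wu, S., Xu, G. and Zhu, J. (2026). Hypergraph representation learning with hyperlink random effects. arXiv:2610.04640.

Nakajima, S., Sugiyama, M., Babacan, S. D. and Tomioka, R. (2013). Global analytic solution of fully-observed variational Bayesian matrix factorization. *J. Mach. Learn. Res.* 14.

Neyman, J. and Scott, E. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.

Tipping, M. (1999). Probabilistic visualisation of high-dimensional binary data. *Adv. Neural Inf. Process. Syst.* 11.

Wallace, C. and Freeman, P. (1987). Estimation and inference by compact coding. *J. R. Stat. Soc. B* 49.

Wu, S., Xu, G. and Zhu, J. (2024). A general latent embedding approach for modeling non-uniform high-dimensional sparse hypergraphs with multiplicity. arXiv:2410.12108.

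Zamir, R. and Feder, M. (1996). On lattice quantization noise. *IEEE Trans. Inform. Theory* 42.

## A Theoretical Analysis

### A.1 Preliminaries

Constants $c,C$ do not depend on $n,m,k$, and $n$ is large. We write $\mathbb E_m$ for the average over hyperlinks, and set
$$\mathsf s=\sum_iv_i,\qquad p(y)=A'(x^\star(y)),\qquad N=v-p(f),\qquad \ell^\star=\ell_v(x^\star(f)).$$
Let $\mathcal B(x',x)=\sum_i\{A(x_i)-A(x_i')-A'(x_i')(x_i-x_i')\}$. Then
$$\ell_v(x)-\ell_v(x')=(v-A'(x'))^\top(x-x')-\mathcal B(x',x).\tag{1}$$
Since $A''(t)=(k/n)e^t(1+e^{t-L})^{-2}$, we have two bounds.

- **(B1)** $\mathcal B(x',x)\le(k/n)\sum_i\rho(x_i',x_i)$. The ratio of the two sides tends to one uniformly when all coordinates are at most $L/2$.
- **(B2)** If $\|x'\|_\infty\le T$, then $\mathcal B(x',x)\ge c_T(k/n)\sum_i\min\{|x_i-x_i'|,|x_i-x_i'|^2\}$. If $x$ is bounded too, then $\mathcal B(x',x)\asymp k\|x-x'\|_{2,n}^2$.

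Assumption 1 gives $Z^{\star\top}Z^\star\succeq cnI_d$. Hence the map
$$\mathsf L(x)=(Z^{\star\top}Z^\star)^{-1}Z^{\star\top}(x-a^\star)$$
is $C$-Lipschitz for $\|\cdot\|_{1,n}$, and $\mathsf L(x^\star(f))=f$.

**Lemma 1.** *For every $q$, $\Gamma(q)\le\frac18\sum_i\operatorname{Var}_qx_i$. Conversely, $\Gamma(q)\ge cL^{-2}\sum_i\operatorname{Var}_qx_i$ in each of two cases: $\|x\|_\infty\le R$ almost surely; or $x$ is Gaussian with $\|\mathbb E_qx\|_\infty\le L/4$ and all variances at most $R^2$.*

*Proof.* The partial fraction expansion of $\tanh$ gives $\psi'(s)=\sum_{l\ge0}\{s+(2l+1)^2\pi^2\}^{-1}$. Thus $\psi'\le1/8$ and $-\psi''(s)\ge(s+\pi^2)^{-2}$.

For $y=x_i-L$, the minimizing $\xi$ is $(\mathbb Ey^2)^{1/2}$, and the minimum equals $\psi(\mathbb Ey^2)-\mathbb E\psi(y^2)$. Since $y\mapsto\psi(y^2)$ is convex, this is at most $\psi(\mathbb Ey^2)-\psi((\mathbb Ey)^2)\le\operatorname{Var}(y)/8$.

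For $|y|,\xi\in[L/2,2L]$, Taylor's theorem gives $\Delta(y,\xi)\ge(|y|-\xi)^2/(50L^2)$. Take expectations. In the Gaussian case, first restrict to within one standard deviation of the mean. ∎

**Lemma 2.** *Let $\mathsf T=k\log n+\mathsf s+e^{|f|}$. Suppose $\Phi_\theta(f,v)$ is indexed by at most $n^{1+o(1)}$ parameters in $[-n,n]$, is bounded by $\mathsf T^C$, and is $\mathsf T^C$-Lipschitz in $\theta$ for the supremum norm. Then w.h.p. $\sup_\theta|\mathbb E_m\Phi_\theta-\mathbb E\Phi_\theta|\le n^{-c}$.*

*Proof.* Every moment of $\mathsf T$ is $n^{o(1)}$, so the event $\mathsf T^C>n^{c_0/4}$ contributes $O_{\mathbb P}(n^{-1})$. On its complement, apply Hoeffding's inequality to an $n^{-1-c_0}$-net, which has $\exp(n^{1+o(1)})$ points. The deviation is at most $n^{c_0/4}(n^{1+o(1)}/m)^{1/2}+2/n$. ∎

In particular, w.h.p. for all $h$ with $\|h\|_\infty\le1$,
$$\mathbb E_m(h^\top N)^2\le Ck\|h\|_{2,n}^2+n^{-c},\qquad\mathbb E_m(h^\top N)^4\le Ck^2.\tag{2}$$
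Also, for every fixed $\delta>0$, w.h.p.
$$\|\mathbb E_mvv^\top\|_{\rm op}\le\max_i\mathbb E_m[v_i\mathsf s]\le n^{-1+\delta}.\tag{3}$$
Indeed, Chernoff's bound gives $\max_i\mathbb E_mv_i\le Ck/n$, and $\mathbb E[\mathsf s\,\mathbf 1\{\mathsf s>n^{\delta/2}\}]=O(n^{-2})$.

### A.2 Proof of Theorem 1

Passing to subsequences, assume $k/\log n\to\kappa\in[0,\infty]$.

**Step 1: positivity of $D_r$.** Because $P^\star$ has a density, there are $c,T>0$ with the following property.

**(H)** For any $K$ affine hyperplanes, with probability at least $1/2$, $|f|\le T$ and $f$ is at distance at least $c$ from all of them.

The analogue of $\mathsf L$ on $L^1(\nu)$ sends the true logit function to $f$. It sends the approximating functions in the definition of $D_r$ into $K$ affine subspaces of dimension at most $r$. If $r<d$, their $L^1(\nu)$ distance from the truth is therefore bounded below on the event in (H). On that event $\rho(s,t)\ge c\min\{|t-s|,|t-s|^2\}$, so $D_r>0$.

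**Step 2: a lower bound on the maximum.** Fix $r$ and a nearly optimal configuration for $D_r$. By dominated convergence, we may take $g$ bounded and $\mathsf z,\mathsf a$ continuous. Evaluate these maps at the true node parameters to obtain $(Z,a)$. Let $\pi_l=1/K$, and let $\Sigma$ be the orthogonal projection onto $\mathcal V$.

For hyperlink $j$, use the component containing $g(f_j)$ and take $q=\mathcal N(g(f_j),\Sigma/n)$. The KL term is at most $\frac r2\log n+O(1)$. By Lemma 1, $\Gamma(q)=O(1)$. Since $A''\le1/4$, averaging $\ell$ over $q$ loses $O(1)$. The noise term in (1) is centered, and its average over hyperlinks has variance $O(k/m)$. Now (B1) and the law of large numbers give
$$\sup\mathcal F\ge\mathbb E_m\ell^\star-\min_r\{kD_r+\tfrac r2\log n\}-o_{\mathbb P}(k+\log n).\tag{4}$$

**Step 3: an upper bound at every parameter.** In component $l$, write $g=\mu_l+\Sigma^{1/2}g'$ with $g'$ standard normal. The bound is a concave quadratic in $g'$, so the optimal variational law of $g'$ is $\mathcal N(b,S)$ with $S\preceq I_d$. Its KL term is
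$$\tfrac12|b|^2+\tfrac12(\operatorname{tr}S-d-\log\det S).$$
If $|b|\le L^{3/4}$, Lemma 1 gives $\Gamma\ge cL^{-2}\operatorname{tr}(SW^\top W)$. Minimizing over $S$ then yields $\mathrm{KL}+\Gamma\ge\frac12|b|^2+\Pi$, where
$$\Pi=\tfrac12\log\det(I_d+2cL^{-2}W^\top W).$$
If $|b|>L^{3/4}$, then $\frac14|b|^2\ge\Pi$, because $\Pi=O(\log n)$. In both cases, concavity of $\ell_v$ gives
$$\mathcal F\le\log K+\mathbb E_m\big[\ell_v(\hat x)-\tfrac14|b|^2\big]-\Pi,\qquad\hat x_j=a+Z\mu_{l_j}+Wb_j,\tag{5}$$
where $l_j$ is the most probable component.

**Step 4: removing the noise.** Put $\mathcal B_j=\mathcal B(x^\star(f_j),\hat x_j)$. By (2),
$$\mathbb E_mN^\top(\hat x-x^\star)=\mathbb E_mN^\top Wb+O_{\mathbb P}(\sqrt k),\qquad|\mathbb E_mN^\top Wb|\le C(k\,\mathbb E_m|b|^2)^{1/2}.$$
At a maximizer, (1), (4) and (5) therefore give $\mathbb E_m(\mathcal B+|b|^2)\le C(k+\log n)$ w.h.p.

We claim that $\mathbb E_mN^\top Wb=o_{\mathbb P}(k+\log n)$. For $\kappa=0$ this is immediate. For $\kappa>0$, call $j$ typical if $|f_j|\le T$ and $\mathcal B_j+|b_j|^2\le Tk$. The fraction $\phi$ of atypical indices is small for large $T$. By Hölder's inequality and (2), they contribute at most $C\phi^{1/4}k$.

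For typical $j$, (B2) gives $\|Wb_j\|_{1,n}\le C_T$. Also $\|Wb_j\|_\infty\le C_T\sqrt k$, so $\|Wb_j\|_{2,n}\le C_Tk^{1/4}$. Rotate $g'$ so that the columns $w_s$ of $W$ are orthogonal. Then
$$|b_{js}|\,\|w_s\|_{2,n}\le C_Tk^{1/4},\qquad|b_{js}|\le\sqrt{Tk}.$$
By (2), typical indices contribute $O(k^{3/4})$. This proves the claim, and hence
$$\mathbb E_m\mathcal B+\Pi\le\min_r\{kD_r+\tfrac r2\log n\}+o_{\mathbb P}(k+\log n).\tag{6}$$

**Step 5: the number of surviving dimensions.** Suppose $\kappa<\infty$ and fix $\delta\in(0,\epsilon/d)$. Let $\hat r$ count the eigenvalues of $W^\top W$ above $n^{1-\delta}$. Then
$$\Pi\ge(1-\delta-o(1))\tfrac{\hat r}2\log n.$$
We show that
$$\mathbb E_m\mathcal B\ge k\,(D_{\hat r}-o_{\mathbb P}(1)).\tag{7}$$

Discard the vanishing fraction of indices with $|b_j|>L^{3/4}$. For the others, project $b_j$ onto the top $\hat r$ eigenvectors. This gives logits $x_j'=a+Zg_j$ with
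$$\|x_j'-\hat x_j\|_{2,n}\le n^{-\delta/2}L^{3/4},\qquad g_j\in\bigcup_l(\mu_l+\mathcal V),\qquad\dim\mathcal V\le\hat r.$$
All these logits are $O(L^{3/4})$, so their exponentials are at most $n^{o(1)}$. For $|f_j|\le T$, (B1) then gives
$$\mathcal B_j/k\ge(1-o(1))\,\frac1n\sum_i\rho(x_i^\star(f_j),x_{ji}')-o(1).$$

The function $\tilde\rho(s,t)=\rho(s,t)+e^s$ is convex in $t$ and satisfies $|\partial_s\log\tilde\rho|\le2$. Partition the true node space and the ball $\{|f|\le T\}$ into finitely many small continuity sets, and discard the null sets. Then make four replacements.

1. Freeze the true logit on each product cell. This changes $\tilde\rho$ by a factor arbitrarily close to one.
2. Average the fitted $(z_i,a_i)$ within each node cell. By Jensen's inequality, this does not increase the sum.
3. Within each $f$-cell, use the best $g_j$ belonging to that cell.
4. Replace the empirical cell frequencies by their limits.

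Extend the resulting configuration by $g(f)=\mu_1$ for $|f|>T$. It is allowed in the definition of $D_{\hat r}$, and the added tail vanishes uniformly as $T\to\infty$. Subtracting the mean of $e^s$ proves (7).

Combining (6) and (7),
$$\kappa D_{\hat r}+(1-\delta)\hat r/2\le\min_r\{\kappa D_r+r/2\}+o_{\mathbb P}(1).$$
By the definitions of $\kappa^\star$ and $\kappa_0$, w.h.p. $\hat r=d$ in case (a), $\hat r<d$ in case (b), and $\hat r=0$ in case (c).

**Step 6: conclusions.** In case (a), inequality (6) gives $\mathbb E_m\mathcal B=o_{\mathbb P}(k)$. This is immediate if $\kappa=\infty$, and otherwise follows from $\hat r=d$ by letting $\delta\downarrow0$. By (B2), $\mathrm{Err}_\Theta\to0$.

Choose $d+1$ hyperlinks with vanishing logit error whose true effects lie near the vertices of a fixed nondegenerate simplex. The affine map from these true effects to the fitted ones supplies $(G,\mu)$, and shows that $\mathrm{Err}_Z\to0$.

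In case (b), $\hat r<d$ is the eigenvalue statement. The points $\mathsf L(x_j')$ lie on $K$ hyperplanes. By (H) and the uniform law of large numbers for unions of $K$ slabs, w.h.p. at least a third of the $f_j$ are at distance at least $c$ from them. Hence $\mathrm{Err}_\Theta\ge c$.

In case (c), put $t=\|W\|_F^2\le dn^{1-\delta}$ and $x_0=a+Z\mu_1$. By (5), concavity of $\ell_v$, and (3),
$$\mathcal F-\mathbb E_m\ell_v(x_0)\le\mathbb E_m|W^\top(v-A'(x_0))|^2-\Pi\le t\,n^{-1+\delta/2}-\tfrac12\log(1+2ct/L^2).$$
The right side is convex in $t$, zero at $0$, and negative at $dn^{1-\delta}$. It is therefore negative for $0<t\le dn^{1-\delta}$. Since $\Sigma=0$ attains $\mathbb E_m\ell_v(x_0)$, an exact maximizer has $t=0$. ∎

### A.3 Proof of Theorem 2

For the lower bound, let $P$ be the empirical law of the $g_j$ and take $q_j=\delta_{g_j}$, for which $\Gamma=0$.

For the upper bound, let $\mathcal X$ be the set of admissible logit vectors, and let $\Pi_Z$ project onto the columns of $Z$. On $\mathcal X$, the function $\ell_v$ is Lipschitz for $\|\cdot\|_{2,n}$ with constant $\sqrt n|\Pi_Zv|+Ck$. The average of this constant over hyperlinks is at most $C\Lambda$.

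Consider $P$ and variational laws $q_j$ with objective value at least $\mathcal G^1-1$. Comparison with a single cluster gives $\mathbb E_m\Gamma(q_j)\le C\Lambda$. By Lemma 1,
$$\mathbb E_m\mathbb E_{q_j}\|x-\mathbb E_{q_j}x\|_{2,n}^2\le CL^2\Lambda/n.$$

Partition the affine hull of $\mathcal X$ into cubes of side $n^{-1/4}$, in coordinates orthonormal for $\|\cdot\|_{2,n}$. Draw $j$ uniformly, draw $x$ from $q_j$, and let $\gamma$ be its cube. Averaging over translations of the grid, we find one for which $x$ and $\mathbb E_{q_j}x$ fall in different cubes with probability at most $CL\sqrt\Lambda\,n^{-1/4}$. Only $Cn^{d/4}$ cubes meet $\mathcal X$, so Fano's inequality gives
$$H(\gamma\mid j)\le C\Lambda n^{-1/4}\log^2n.$$

Let $\pi$ be the law of $\gamma$, and let $P^\square$ be the law of the cube under $P$. By data processing,
$$\mathbb E_m\mathrm{KL}(q_j\|P)\ge H(\pi)+\mathrm{KL}(\pi\|P^\square)-H(\gamma\mid j).$$
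Choose a point $x_\gamma\in\mathcal X$ in each cube. The objective is at most
$$\big[\mathbb E_m\mathbb E_{q_j}\ell_{v_j}(x_\gamma)-H(\pi)\big]-\mathrm{KL}(\pi\|P^\square)+C\Lambda n^{-1/4}\log^2n.\tag{8}$$
The bracket is at most $\mathbb E_m\max_\gamma\{\ell_v(x_\gamma)+\log\pi_\gamma\}$. This is at most $\mathcal G^1$, because cross-entropy is at least entropy. ∎

### A.4 Quantization and the bias expansion

From now on Assumption 2 holds.

**Passing to the population.** Define
$$\bar{\mathcal G}^\iota(Z,a)=\sup_Q\{\mathbb E\ell_v(x(Q))-\iota H(Q)\},\qquad\mathcal G^\star=\bar{\mathcal G}^\iota(Z^\star,a^\star),$$
where $Q$ ranges over admissible discrete variables defined jointly with $(f,v)$. By the cross-entropy inequality, $\mathcal G^\iota$ and $\bar{\mathcal G}^\iota$ are the suprema, over discrete laws $\pi$, of the empirical and population means of
$$\max_{g:\,\pi_g>0}\{\ell_v(x(g))+\iota\log\pi_g\}.\tag{9}$$

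Put $t=k\log n$. Merge the atoms of $\pi$ into a supremum-norm $t^{-3}$-net of $\mathcal X$, which has at most $(Ct^3)^d=n^{o(1)}$ points. Then mix in the uniform law on the net with weight $t^{-2}$. These operations lose $o_{\mathbb P}(1/k)$. The resulting functions (9) have $n^{1+o(1)}$ parameters, so Lemma 2 gives
$$\sup_{Z,a}|\mathcal G^\iota-\bar{\mathcal G}^\iota|=o_{\mathbb P}(1/k).\tag{10}$$
By Theorem 2, (3) and (10), it suffices to prove the error bounds for deterministic sequences within $o(1/k)$ of $\sup\bar{\mathcal G}^\iota$.

Two estimates hold for every $k\ge1$. First, rounding $f$ to a grid of mesh $ck^{-1/2}$ gives
$$\mathcal G^\star\ge\mathbb E\ell^\star-\iota\tfrac d2\log k-C.\tag{11}$$
Second, let $Y$ be $\sqrt{n/k}$ times the norm of the projection of $N$ onto the columns of $[a-a^\star,Z,Z^\star]$. Then $\mathbb EY^2\le C$. By (1) and (B2), for admissible $g$,
$$\ell_v(x(g))-\ell^\star\le CY^2-ck\|x(g)-x^\star(f)\|_{2,n}^2.\tag{12}$$

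**Local notation.** In the rest of this subsection $k\to\infty$. Put
$$D(y)=\operatorname{diag}A''(x^\star(y)),\qquad\mathcal I(y)=Z^{\star\top}D(y)Z^\star,\qquad\eta=\mathcal I(f)^{-1}Z^{\star\top}N.$$
Matrices written without an argument are evaluated at $f$.

Call a sequence $Q$ of discrete functions of $(f,v)$ *regular* if it is uniformly bounded, $k\mathbb E|Q-f|^2=O(1)$, and $k\mathbb E|Q-f|^3\to0$. Its quantization error is $e=Q-f-\eta$. Since $\mathbb E\eta^\top\mathcal I\eta=d$, Taylor's theorem gives, for regular $Q$,
$$\mathbb E\ell_v(x^\star(Q))=\mathbb E\ell^\star+\tfrac d2-\tfrac12\mathbb E\,e^\top\mathcal Ie+o(1).\tag{13}$$

We use the following case of the main theorem of Gray et al. (2002), where $\mathsf h$ denotes differential entropy.

**Zador's theorem.** *There is a finite constant $\zeta_d$ such that, for every $X$ with a bounded, compactly supported density on $\mathbb R^d$,*
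$$\inf_q\Big\{H(q(X))+\tfrac t2\mathbb E|X-q(X)|^2\Big\}-\mathsf h(X)-\tfrac d2\log t\longrightarrow\zeta_d\qquad(t\to\infty).$$
*The infimum is over measurable maps with countable range.*

**Lemma 3.** *Let $J(f)$ be symmetric and $C$-Lipschitz, with $cI_d\preceq J\preceq CI_d$. Let $\mathsf B(f)\in\mathbb R^{d\times n}$ be bounded by $C\sqrt n$ and $C\sqrt n$-Lipschitz in Frobenius norm. Both may depend on $n$. Put $X=f+k^{-1}\mathsf B(f)N$ and*
$$\mathcal R(Q)=H(Q)+\tfrac k2\mathbb E(Q-X)^\top J(Q-X)-\mathsf h(f)-\tfrac12\mathbb E\log\det(kJ).$$

*(i) Every regular $Q$ satisfies $\liminf\mathcal R(Q)\ge\zeta_d$.*

*(ii) If $X=f+\eta$, then for every $\epsilon>0$ there is a regular $Q$ with $\sup|Q-f|\to0$ and $\limsup\mathcal R(Q)\le\zeta_d+\epsilon$.*

*Proof.* Partition $\mathcal S$ by cubes of side $s$. Let $\gamma$ be the cell containing $f$, and fix a point $f_\gamma$ in each cell.

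(i) Realize $N_i=N_i(f,\omega)=\mathbf 1\{\omega_i\le p_i(f)\}-p_i(f)$, where the $\omega_i$ are independent uniforms, independent of $f$. Set
$$X'=f+k^{-1}\mathsf B(f_\gamma)N(f_\gamma,\omega).$$
Since $p_i\le Ck/n$ and $|p_i(f)-p_i(f_\gamma)|\le Csk/n$, we have $k\mathbb E|X-X'|^2\le Cs$. Pass to a subsequence on which each $J(f_\gamma)$ converges to some $J_\gamma$. Replacing $(X,J)$ by $(X',J_\gamma)$ changes $\mathcal R$ by $O(\sqrt s)+o(1)$.

Because $Q-f\to0$ in probability, Fano's inequality gives $H(\gamma\mid Q)\to0$. Therefore
$$H(Q)\ge H(\gamma)+H(Q\mid\gamma,\omega)-o(1).$$
Given $(\gamma,\omega)$, the variable $X'$ is a fixed translate of $f$, and $Q$ is a function of $f$. Apply Zador's theorem to $J_\gamma^{1/2}f$ on each cell, and use $H(\gamma)+\mathsf h(f\mid\gamma)=\mathsf h(f)$. This gives $\liminf\mathcal R\ge\zeta_d-C\sqrt s$. Let $s\downarrow0$.

(ii) Let $\tau$ be independent of $(f,v)$ and uniform on $[0,\lambda)^d$. For large $\lambda$, Zador's theorem supplies $q$, with values in the closed cube, such that
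$$H(q(\tau))+\tfrac12\mathbb E|\tau-q(\tau)|^2\le d\log\lambda+\zeta_d+\epsilon/3.$$
Extend it by $q(t+\lambda j)=q(t)+\lambda j$ for $j\in\mathbb Z^d$. With $S_\gamma=(kJ(f_\gamma))^{1/2}$ and $\tilde\eta=\eta\,\mathbf 1\{|\eta|\le k^{-1/4}\}$, define
$$Q=S_\gamma^{-1}\big\{q(S_\gamma(f+\tilde\eta)+\tau)-\tau\big\}.$$
Then $|Q-f|\le|\tilde\eta|+C\lambda/\sqrt k$, so $Q$ is regular for every value of $\tau$. Also $k\mathbb E|\eta-\tilde\eta|^2\to0$, since $\mathbb E|\eta|^4=O(k^{-2})$.

The argument of $q$ is uniform modulo $\lambda\mathbb Z^d$. Averaged over $\tau$, the quadratic term of $\mathcal R$ is therefore $\frac12\mathbb E|\tau-q(\tau)|^2+O(\lambda^2s)+o(1)$. Given $\tau$, the variable $Q$ is determined by three objects.

- The pair $(\gamma,\lfloor(S_\gamma f+\tau)/\lambda\rfloor)$. Its entropy is $\mathsf h(f)+\mathbb E\log\det S_\gamma-d\log\lambda+o(1)$, because cell averages of a bounded, compactly supported density converge boundedly in $L^1$.
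- The change in this integer part caused by adding $S_\gamma\tilde\eta$. Its mean absolute value is at most $C/\lambda$, so its entropy is below $\epsilon/3$ for large $\lambda$.
- The codeword within the period. Its conditional entropy is at most $H(q(\tau))$.

Choose $\lambda$ large, then $s$ small. Finally fix a value of $\tau$ that does at least as well as the average. ∎

Next we perturb the node parameters. For $U\in\mathbb R^{n\times(d+1)}$, put $u=\|U\|_{2,n}$ and $\bar y=(y^\top,1)^\top$, and define
$$\beta(y)=\mathcal I(y)^{-1}Z^{\star\top}D(y)U\bar y,\qquad w(y)=U\bar y-Z^\star\beta(y),$$
$$M(y)=\sum_iA'''(x_i^\star(y))\,w_i(y)\,z_i^\star z_i^{\star\top}.$$
On bounded sets, $\beta$ and its first two derivatives are $O(\|U\|_{1,n})$. Likewise $M$ and its derivative are $O(k\|U\|_{1,n})$. By construction, and then by differentiation,
$$Z^{\star\top}D(y)w(y)=0,\qquad Z^{\star\top}D(y)\nabla w(y)=-M(y).\tag{14}$$
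Set $\Upsilon=\nabla w(f)^\top N+M\eta$ and
$$T(Q)=\tfrac12\mathbb E\big[e^\top Me-\operatorname{tr}(\mathcal I^{-1}M)\big]+\mathbb E\,\Upsilon^\top e.\tag{15}$$
Since $\mathbb E|\Upsilon|^2\le Cku^2$, we have $T(Q)=O(u)$ for regular $Q$.

**Lemma 4.** *For regular $Q$, $\ \mathbb E(v-p(Q))^\top w(Q)=T(Q)+o(u)$.*

*Proof.* Put $\delta=Q-f=\eta+e$. Expand $p(f)$ around $Q$. The linear term vanishes by (14), so
$$(p(f)-p(Q))^\top w(Q)=\tfrac12\delta^\top M\delta+O(ku|\delta|^3).$$
The second derivatives of $w$ come only from $Z^\star\beta$. Hence
$$N^\top w(Q)=N^\top w(f)+N^\top\nabla w(f)\,\delta+O(u|\delta|^2|Z^{\star\top}N|).$$
By regularity and Cauchy–Schwarz, both remainders have mean $o(u)$. Given $f$, the vector $N$ is centered with covariance $D(f)$. Thus $\mathbb EN^\top w(f)=0$, and by (14),
$$\mathbb E\,\eta^\top M\eta=\mathbb E\operatorname{tr}(\mathcal I^{-1}M)=-\mathbb E\,N^\top\nabla w(f)\,\eta .$$
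Substitute $\delta=\eta+e$ and add the two expansions. ∎

**Lemma 5.** *Suppose $\b
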